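# Noisy Optimization: a Sharp Selection Threshold for Convergence without Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the noise variance scales as the $z$-th power of the fitness. For $z>2$, evolution strategies with a large constant number of resamplings are known to converge log-linearly with high probability [8]. We show that both the residual failures and the restriction on $z$ depend on the selection ratio. Under symmetric noise, a step-size adaptive $(\mu/\mu,\lambda)$-strategy with $\mu>\lambda/2$ converges log-linearly, almost surely and in the mean, for every $z>0$ and without resampling. If $\mu\le\lambda/2$, $z\ne2$ and the dimension is large, no step-size rule gives almost sure convergence. For asymmetric noise, the sign of one explicit coefficient replaces this criterion. We deduce an exact critical number of resamplings for $z=2$, and examples in which resampling destroys convergence.

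## 1 Introduction

We minimize over $\mathbb R^d$, $d\ge2$, the noisy sphere studied by Cauwet [8]:
$$f(x,\omega)=\|x-x^*\|^p+\|x-x^*\|^{q}\,\xi_\omega,\qquad q=pz/2. \tag{1}$$
Here $p,z>0$, and $\xi$ is drawn afresh at each evaluation. We take $x^*=0$. An evolution strategy (ES) with $Y$ resamplings ranks its individuals by averages of $Y$ evaluations.

For $z>2$, [8] shows that log-linear convergence carries over from the noise-free case with high probability when $Y$ is large. In the experiments of [8], which keep $\mu=2$ of $\lambda=4$ offspring, a few runs still diverge at $Y=16$ and spoil the mean. We ask the following question.

*With $Y$ fixed, which choices of $\mu$ and $\lambda$ allow almost every run to converge, and for which $z$?*

For symmetric noise, the answer is a threshold at $\mu=\lambda/2$, the very ratio used in those experiments. Above it, neither resampling nor the condition $z>2$ is needed.

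### 1.1 Convergence rates

Let $\tilde x_k$ be the $k$-th evaluated point. Convergence is *log-linear* if $\limsup_k k^{-1}\log\|\tilde x_k\|<0$, and *log-log* if this holds with $\log k$ in place of $k$.

Without noise, log-linear behavior of strategies with recombination is proved in [16], where the sign of the rate is found numerically. Convergence for small learning rates is proved in [2]. With additive noise ($z=0$), a growing number of resamplings gives log-log rates [5].

### 1.2 Vanishing noise

For $z=2$, a scale-invariant $(1+1)$-ES converges if the noise is suitably bounded below, and diverges if negative fitness values can occur [13]. For $z=1$, polynomial rates are obtained in [4]. Zhan et al. [18] observe that a vanishing noise amplitude can itself serve as an objective; their rates are also polynomial. We know of no published proof of log-linear convergence of an ES for $z<2$.

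### 1.3 Selection and risk

Selection is known to respond to the spread of the noise. In an infinite-population model, truncation selection optimizes a quantile rather than the mean [10]. Rank-based utilities can have the wrong maximizer under multiplicative noise [17]. Approximate progress laws for general noise are derived in [3].

We turn this effect into a convergence criterion for finite populations with adaptive step-size. The argument of [8] prevents all misrankings. Ours uses them: even when noise dominates the ranking, discarding only the worst few offspring favors the less noisy ones, and these are closer to the optimum.

## 2 Theoretical analysis

Section 2.1 fixes the setting, Section 2.2 states the results, and Sections 2.3 and 2.4 prove them.

### 2.1 Preliminary: algorithm and noise

We study the following instance of the framework of [8], with $1\le\mu<\lambda$. The symbol $\mathcal N_k$ denotes a standard Gaussian vector in $\mathbb R^k$.

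> **Algorithm 1.** Start from $x_0\ne0$ and $\sigma_0>0$. At iteration $n$:
> 1. Draw independent copies $U^1,\dots,U^\lambda$ of $\mathcal N_d$.
> 2. Average $Y$ evaluations at each point $x_n+\sigma_nU^i$.
> 3. Let $I$ index the $\mu$ smallest averages, and put $\bar U=\frac1\mu\sum_{i\in I}U^i$.
> 4. Set $x_{n+1}=x_n+\eta\sigma_n\bar U$ and choose $\sigma_{n+1}>0$.

A learning rate $\eta<1$ gives the rescaled mutations analyzed in [6]. A *step-size rule* is any way of choosing $\sigma_{n+1}$ from the past; it may even use $x^*$. For the positive result we use
$$\sigma_{n+1}=\sigma_n\exp(\tau H),\qquad H=\mu\|\bar U\|^2-d+b. \tag{2}$$
For $b=0$ this is cumulative step-size adaptation without memory [12, 16]. An upward bias such as $b>0$ also occurs in self-adaptation with recombination [11]. We claim no novelty for these ingredients.

**Assumption.** The noise $\xi$ has a continuous density whose product with $1+|t|$ is bounded.

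No moment is required, so Cauchy noise is allowed. The assumption is preserved by averaging and translation. The averaged fitness has the form
$$\vartheta\|x\|^p+\|x\|^q\zeta. \tag{3}$$
With $\bar\xi$ the average of $Y$ copies of $\xi$, we take $(\vartheta,\zeta)=(1,\bar\xi)$ if $z\neq2$, and $(\vartheta,\zeta)=(0,1+\bar\xi)$ if $z=2$.

Let $g$ and $G$ be the density and distribution function of $\zeta$, and let $\psi(t)=tg(t)$. Define
$$\boxed{\ \kappa=\mathbb E\,\psi(\zeta_{\mu:\lambda-1})\ }$$
where $\zeta_{\mu:\lambda-1}$ is the $\mu$-th smallest of $\lambda-1$ independent copies of $\zeta$. This coefficient measures risk aversion. It is the rate at which the survival probability $\mathbb P(v\zeta<\zeta_{\mu:\lambda-1})$ of one more individual decreases with its amplitude $v$, at $v=1$.

Unless stated otherwise, constants depend only on $p,q,\mu,\lambda$ and the law of $\zeta$, and not on $d$. The values of $C,c>0$ may change from line to line.

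### 2.2 Main results

Put $V_n=\|x_n\|^2/(\sqrt d\,\sigma_n)+\sqrt d\,\sigma_n$, so that $V_n\ge\max(2\|x_n\|,\sqrt d\,\sigma_n)$.

**Theorem 1 (convergence).** *Consider any fitness of the form (3), with $\vartheta\ge0$ and $\kappa>0$. There are positive constants $b,\gamma,\varepsilon_0,c,d_1$ with the following property. Let $d\ge d_1$ and $0<\varepsilon\le\varepsilon_0$, and use rule (2) with $\eta=\varepsilon/d$ and $\tau=\gamma\varepsilon/d^2$. Then, from every initial state,*
$$\mathbb EV_n\le(1-c\varepsilon/d^2)^n\,V_0 .$$
*If $\zeta$ is symmetric about $0$, one can take $d_1=2$.*

We say that Algorithm 1 **fails** if, for every step-size rule and every initial state:

- when $z\le2$, $\mathbb P(x_n\to0)=0$;
- when $z>2$, $\mathbb P(\inf_n\|x_n\|>0)>0$, so that $\mathbb E\|x_n\|$ does not tend to $0$ either.

**Theorem 2 (converse).** *There are constants $d_2$ and $C$ such that Algorithm 1 fails in each of the following cases.*

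1. *$d\ge d_2$, $\eta>0$ is arbitrary, and either $\kappa<0$, or $\zeta$ is symmetric and $\mu=\lambda/2$.*
2. *$d\ge d_2$ and $\eta\ge C/d$.*
3. *$\zeta$ is symmetric, $\eta$ is small enough (depending on $d$), and either $\mu<\lambda/2$ and $d\ge3$, or $\mu=\lambda/2$ and $d\ge\mu+2$.*

*Moreover, if $z\le2$ and $d\ge d_2$, then for every $\eta$ and every step-size rule, almost surely*
$$\limsup_n\frac{\log\|x_n\|}{n}\ge-\frac C{d^2}.$$

**Corollary 1 (the threshold).** *Let $\xi$ be symmetric and fix any $Y\ge1$.*

- *If $\mu>\lambda/2$, then for every $z>0$ and $d\ge2$, the algorithm of Theorem 1 satisfies almost surely*
$$\limsup_k\frac{\log\|\tilde x_k\|}{k}\le-\frac{c\varepsilon}{\lambda Yd^2}.$$
- *If $\mu\le\lambda/2$ and $z\ne2$, Algorithm 1 fails for all $\eta$ when $d\ge d_2$. It fails for all small $\eta$ in the dimensions of case 3.*

**Proof of Corollary 1.** For symmetric $\zeta$, the sign of $\kappa$ is that of $2\mu-\lambda$ (Lemma 2 below). Theorem 2 then gives the second statement. For the first, apply Theorem 1 with $(\vartheta,\zeta)=(1,\bar\xi)$, which is a valid representation for $z=2$ as well. Since $\mathbb E\|x_n+\sigma_nU^i\|\le2\mathbb EV_n$, Markov's inequality and the Borel–Cantelli lemma give the bound. ∎

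**Remarks.**

- In large dimension, the order $1/d$ of the learning rate cannot be increased. For $z\le2$, the rate $1/d^2$ is optimal for Algorithm 1.
- Take the parameters of the experiments in [8]: $d=15$, $\lambda=4$, $z=2.1$ and Gaussian noise. With small $\eta$, Algorithm 1 fails for $\mu=2$ and any given $Y$. It converges almost surely for $\mu=3$ and $Y=1$. Those experiments use a strategy without recombination, which our theorems do not cover.
- We use the exact amplitude in (1), whereas [8] needs only an upper bound on the variance. On the other hand, we assume neither a finite variance nor convergence in the noise-free case.

### 2.3 Proof of Theorem 1

**Sketch of proof.** Lemma 1 links the step-size signal to the progress. Lemma 2 computes the progress on pure noise, and Lemma 3 shows that the deterministic part of the fitness can only increase it. Lemmas 4 and 5 control very small and very large step-sizes. We then show that $V_n$ contracts; potentials combining distance and step-size are also used in [1, 2].

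Consider one iteration from a state $(x,\sigma)$, and put
$$s=\sigma/\|x\|,\qquad u=ds^2,\qquad\theta=\vartheta\|x\|^{p-q}.$$
After a rotation and a scaling, $x$ is the first basis vector $\mathbf e$, and the offspring are ranked by
$$y_i=\theta r_i^p+r_i^q\zeta_i,\qquad r_i=\|\mathbf e+sU^i\|.$$
Ties have probability zero. With subscripts on vectors denoting coordinates, define
$$m=m(s,\theta)=\mathbb E\bar U_1,\qquad R=\mu\,\mathbb E\bar U_1^2-1.$$
Thus $m<0$ means progress. Let $U$ be a generic mutation, $X=\mathbf e+sU$ and $r=\|X\|$. Let $T$ be the $\mu$-th smallest fitness among the other $\lambda-1$ offspring. The selection probability $W(r)$ of $X$ satisfies
$$W(r)=\mathbb E_T\,G\Big(\frac{T-\theta r^p}{r^q}\Big),\qquad \mathbb EW(r)=\frac\mu\lambda,\qquad \mathbb E[U_1W(r)]=\frac\mu\lambda m. \tag{4}$$

**Property 1.** *Let $K=\binom\lambda\mu$. Let $\bar U^\circ$ be the isotropic vector defined like $\bar U$, but with $r_i=s\|U^i\|$.*

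*(a) For $\phi\ge0$, we have $\mathbb E\phi(\bar U)\le K\,\mathbb E\phi(\mathcal N_d/\sqrt\mu)$, and likewise for $\bar U^\circ$.*

*(b) For $s\ge1$, we have $|\mathbb E\phi(\bar U+\mathbf e/s)-\mathbb E\phi(\bar U^\circ)|\le Cs^{-1}\|\phi(\bar U^\circ)\|_{L^2}$. In particular, $\mathbb E\bar U_j^2=\mathbb E(\bar U_1^\circ)^2+O(1/s)$ for all $j$, uniformly in $\theta$.*

*Proof.* For (a), bound $\phi(\bar U)$ by the sum over all $K$ possible sets $I$. For (b), note that $r_i=s\|U^i+\mathbf e/s\|$. The density $L$ of $(U^i+\mathbf e/s)_i$ relative to $(U^i)_i$ satisfies $\mathbb E(L-1)^2=\exp(\lambda/s^2)-1$. Apply the Cauchy–Schwarz inequality. ∎

By (a), $\bar U$ has a density, so $x_n\neq0$ almost surely.

**Lemma 1.** *Let $r_+=\|\mathbf e+s\mathcal N_{d+2}\|$. If $|\phi(r)|\le C(1+r^{-2})$, then*
$$\mathbb E[X_1\phi(r)]=\mathbb E[U_2^2\phi(r)]=\mathbb E\phi(r_+). \tag{5}$$
*Consequently,*
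$$\mu\,\mathbb E\bar U_j^2=1+sm\quad(j\ge2),\qquad\mathbb EH=b+R+(d-1)sm. \tag{6}$$

*Proof.* Identity (5) is classical in shrinkage estimation [7]; here is a short proof. The density of $X$ is a radial function times $\exp(X_1/s^2)$. On each circle $(X_1,X_2)=\ell(\cos\beta,\sin\beta)$, integration by parts gives
$$\int_0^{2\pi}\ell\cos\beta\;e^{\ell\cos\beta/s^2}d\beta=\int_0^{2\pi}\frac{\ell^2\sin^2\beta}{s^2}\,e^{\ell\cos\beta/s^2}d\beta .$$
This yields the first equality. Weighting the $\chi^2_1$ variable $U_2^2$ by its own value gives a $\chi^2_3$ variable, which yields the second.

For $j\ge2$, changing the sign of a single $U^i_j$ leaves $I$ unchanged. The cross terms in $\mathbb E\bar U_j^2$ therefore vanish. By (5) and (4),
$$\mu\,\mathbb E\bar U_j^2=\tfrac\lambda\mu\mathbb E[U_2^2W(r)]=\tfrac\lambda\mu\mathbb E[X_1W(r)]=1+sm.$$
Summing over the coordinates gives $\mathbb EH$. ∎

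**Lemma 2 (pure noise).** *There are continuous functions $A_d$ on $[0,1]$, bounded uniformly in $d$, such that*
$$m(s,0)=-\frac{s}{1+u}\,A_d\Big(\frac u{1+u}\Big).$$
*We have $A_d(0)=q\lambda\kappa/\mu$, and $A_d\to q\lambda\kappa/\mu$ uniformly as $d\to\infty$. If $\zeta$ is symmetric, every $A_d$ has the sign of $2\mu-\lambda$ throughout $[0,1]$, and vanishes if $2\mu=\lambda$.*

*Proof.* For $\theta=0$ we have $W'(r)=-(q/r)\,\mathbb E_T\psi(T/r^q)$, with $\psi$ bounded and continuous. Gaussian integration by parts and (5) give
$$\mathbb E[U_1W(r)]=s\,\mathbb E[X_1W'(r)/r]=-qs\,\mathbb E[\psi(T/r_+^q)\,r_+^{-2}].$$
Put $\alpha=u/(1+u)$ and divide all radii by $\sqrt{1+u}$. Then $r$ and $r_+$ become
$$\rho=\big\|\sqrt{1-\alpha}\,\mathbf e+\sqrt{\alpha/d}\,\mathcal N_d\big\|,\qquad\rho_+=\big\|\sqrt{1-\alpha}\,\mathbf e+\sqrt{\alpha/d}\,\mathcal N_{d+2}\big\|.$$
The formula for $m(s,0)$ holds with
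$$A_d(\alpha)=\frac{q\lambda}\mu\,\mathbb E\big[\psi(T'/\rho_+^q)\,\rho_+^{-2}\big],$$
where $T'$ is the $\mu$-th smallest of $\lambda-1$ copies of $\rho^q\zeta$, independent of $\rho_+$.

We next check uniform integrability. For $v>0$, put $w=1+2v\alpha/d$ and $k=(d+2)/2\ge2$. Using $e^{-y}\le(1+y/k)^{-k}$, we get
$$\mathbb Ee^{-v\rho_+^2}=w^{-k}e^{-v(1-\alpha)/w}\le\big(w+v(1-\alpha)/k\big)^{-k}\le(1+v/k)^{-k}\le(1+v/2)^{-2}.$$
Integrating against $v^{1/2}dv$ gives $\sup_{d,\alpha}\mathbb E\rho_+^{-3}<\infty$. Boundedness and continuity of $A_d$ follow. So does the limit, because $\rho$ and $\rho_+$ tend to $1$ in probability as $d\to\infty$, uniformly in $\alpha$.

Now let $\zeta$ be symmetric. Let $j$ and $J$ be the density and distribution function of the symmetric variable $\rho^q\zeta$. The density $h$ of $T'$ is proportional to $J^{\mu-1}(1-J)^{\lambda-1-\mu}j$. For almost every $t>0$ with $j(t)>0$, we have $1/2<J(t)<1$ and
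$$\frac{h(t)}{h(-t)}=\Big(\frac{J(t)}{1-J(t)}\Big)^{2\mu-\lambda}.$$
Since $\psi$ is odd,
$$A_d(\alpha)=\frac{q\lambda}{\mu}\int_0^\infty\mathbb E\big[\psi(t/\rho_+^q)\rho_+^{-2}\big]\,\big(h(t)-h(-t)\big)\,dt.$$
If $\alpha>0$, the inner expectation is positive, because $\rho_+$ has full support. If $\alpha=0$, it equals $tj(t)$. In both cases the sign is that of $2\mu-\lambda$. ∎

**Lemma 3 (comparison).** *For all $\theta\ge0$, we have $m(s,\theta)\le m(s,0)$.*

*Proof.* Given $r$, the direction $v=X/r$ has density proportional to $\exp(rv_1/s^2)$ on the unit sphere. Thus $\mathbb E[v_1\mid r]$ is nonnegative and increasing in $r$, and $\chi(r)=\mathbb E[U_1\mid r]$ is increasing. Selection depends only on the radii and the noises, so $\mu m=\mathbb E\sum_{i\in I}\chi(r_i)$.

With the same radii and noises, let $I_0$ be the set selected when $\theta=0$. If $i\in I\setminus I_0$ and $j\in I_0\setminus I$, then $y_i<y_j$ and $r_i^q\zeta_i>r_j^q\zeta_j$. This forces $r_i<r_j$. Hence $\sum_{I}\chi(r_i)\le\sum_{I_0}\chi(r_i)$. ∎

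The next lemma concerns noisy linear functions. Noise-free counterparts are studied in [9, 16].

**Lemma 4.** *Let $y_i=N_i+\zeta_i'$, where the $N_i$ are independent standard Gaussians and the $\zeta'_i$ are i.i.d. and independent of them. If $I$ indexes the $\mu$ smallest $y_i$, then $\mathbb E(\sum_{i\in I}N_i)^2\ge\mu$.*

*Proof.* Let $Q(t)=\mathbb P(\max_{i\le\mu}y_i+t<\min_{i>\mu}y_i)$ and $\Sigma=\sum_{i\le\mu}N_i$. Shifting the first $\mu$ Gaussians gives
$$Q(t)=\mathbb E\big[\mathbf 1_{I=\{1,\dots,\mu\}}\exp(t\Sigma-\mu t^2/2)\big].$$
By exchangeability, $KQ''(0)=\mathbb E(\sum_IN_i)^2-\mu$.

Let $j$ and $J$ be the density and distribution function of $y_1$; the density is bounded and continuous. Then
$$-Q'(t)=\mu(\lambda-\mu)\int J(y)^{\mu-1}\big(1-J(y+t)\big)^{\lambda-\mu-1}j(y)\,j(y+t)\,dy.$$
Put $w=J^{\mu-1}(1-J)^{\lambda-\mu-1}$. For $t\ge0$, the product of the first two factors is at most $\min(w(y),w(y+t))$. The integrand is therefore at most $\frac12\big[(wj^2)(y)+(wj^2)(y+t)\big]$. This gives $-Q'(t)\le-Q'(0)$, and so $Q''(0)\ge0$. ∎

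**Lemma 5.** *For each $b>0$, there are $0<u_0\le1/2$ and $u_1\ge1$, independent of $d$ and $\theta$, such that:*

- *$R\ge-b/2$ whenever $u\le u_0$;*
- *$R\le b$ whenever $u\ge u_1$ and $m\le0$.*

*Proof.* It suffices to consider sequences of triples $(d,s,\theta)$ with $u\to0$ or $u\to\infty$, and we may pass to subsequences. Write $\rho_i^2=r_i^2/(1+u)=1+\delta Z_i$, where
$$Z_i=\frac{2U^i_1+s(\|U^i\|^2-d)}{\sqrt{4+2u}},\qquad\delta=\frac{s\sqrt{4+2u}}{1+u}\le2\sqrt{\frac{u}{d(1+u)}}.$$
Each $Z_i$ has mean $0$ and variance $1$. The ranking is that of $\theta'(\rho_i^p-1)+\rho_i^q\zeta_i$ for some $\theta'\ge0$.

If $u\to0$ or $d\to\infty$, then $\delta\to0$. Divide these scores by $1+\theta'p\delta/2$. Along a subsequence they equal
$$\beta Z_i+(1-\beta)\zeta_i+o_{\mathbb P}(1)$$
for some $\beta\in[0,1]$. In the two cases below, the limiting scores have no ties. Since $\bar U_1^2\le\max_i(U^i_1)^2$, the quantity $R$ converges to its value in the limiting model.

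- If $u\to0$, then $Z_i-U_1^i\to0$ in probability. The limit of $R$ is zero if $\beta=0$, and nonnegative by Lemma 4 otherwise.
- If $u\to\infty$ and $d\to\infty$, then $(U^i_1,Z_i)$ converges in law to a pair of independent Gaussians. The limiting selection is independent of the $U^i_1$, so $R\to0$.

It remains to treat $u\to\infty$ with $d$ fixed. Then $s\to\infty$, and Property 1(b) and (6) give $R-sm\to0$. If $m\le0$, this yields $\limsup R\le0$. ∎

**End of the proof of Theorem 1.** By Lemma 2, there are $d_1$ and $b>0$ such that $A_d\ge8b$ for all $d\ge d_1$. In the symmetric case we can take $d_1=2$. Lemmas 2 and 3 then give
$$\Delta:=-(d-1)sm\ \ge\ 4b\,\frac u{1+u},$$
and (6) reads $\mathbb EH=b+R-\Delta$.

One iteration changes the potential by the factor
$$\frac{V'}V=\frac{\big(1+2\eta s\bar U_1+\eta^2s^2\|\bar U\|^2\big)e^{-\tau H}+ue^{\tau H}}{1+u}.$$
Take $\gamma\le1$ and $\varepsilon\le1/16$. By Property 1(a), the $L^4$ norms of $\bar U_1$, $H/\sqrt d$, $\|\bar U\|^2/d$ and $e^{\tau|H|}$ are at most $C$. We use $|e^y-1|\le|y|e^{|y|}$, $|e^y-1-y|\le y^2e^{|y|}$ and Hölder's inequality to get
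$$(1+u)\Big(\frac{\mathbb EV'}V-1\Big)\le2\eta sm+\tau(u-1)\mathbb EH+C\big[(1+u)\tau^2d+\eta\tau\sqrt u+\eta^2u\big].$$
Substituting $\eta$ and $\tau$ gives
$$(1+u)\Big(\frac{\mathbb EV'}V-1\Big)\le\frac\varepsilon{d^2}\big[B+C\varepsilon(1+u)\big],\qquad B=-(1+\gamma u)\Delta+\gamma(u-1)(b+R).$$

Take $u_0,u_1$ from Lemma 5 and set $\gamma=bu_0/(u_1(b+K))$. Note that $|R|\le K$. There are three ranges.

- If $u\le u_0$, then $B\le-\gamma b/4$.
- If $u_0\le u\le u_1$, then $B\le-2bu_0+\gamma u_1(b+K)=-bu_0$.
- If $u\ge u_1$, then $(1+\gamma u)\Delta\ge4\gamma bu$, so $B\le-2\gamma bu$.

Thus $B\le-2c(1+u)$ in every state, for some $c>0$. Choosing $\varepsilon_0$ with $C\varepsilon_0\le c$ gives $\mathbb EV'\le(1-c\varepsilon/d^2)V$. ∎

### 2.4 Proof of Theorem 2

We show that a negative power of $\|x_n\|$ is a supermartingale wherever the noise dominates, that is, wherever $\theta$ is small.

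**Lemma 6.** *For fixed $d$, we have $\sup_{s>0}|m(s,\theta)-m(s,0)|/s\to0$ as $\theta\to0$.*

*Proof.* Let $v=(T-\theta r^p)/r^q$ and $\Phi(r)=G(v)$. Since $T$ is independent of $U$, (4) gives
$$\frac{\mu m}{\lambda s}=\mathbb E\Big[U_1\,\frac{\Phi(r)-\Phi(1)}s\Big].$$
The derivative $\Phi'(r)=-g(v)(qv/r+p\theta r^{p-q-1})$ is continuous in $(r,T,\theta)$. It is bounded for $|r-1|\le1/2$ and $\theta\le1$. As $0\le\Phi\le1$, we get $|\Phi(r)-\Phi(1)|\le C|r-1|\le Cs\|U\|$ for all $r$.

The variable $T$ depends continuously on $(s,\theta)$, and $(r-1)/s\to U_1$ as $s\to0$. By dominated convergence, $m/s$ extends continuously to $[0,\infty)\times[0,1]$. This settles bounded $s$, and the bound $|m|\le C$ settles large $s$. ∎

From now on put $t=\eta s$, so that $\|x_{n+1}\|/\|x_n\|=\|\mathbf e+t\bar U\|$.

**Lemma 7.** *Suppose that, for some $a,\theta_0>0$,*
$$\mathbb E\|\mathbf e+t\bar U\|^{-a}\le1\quad\text{for all }s>0\text{ and }\theta\le\theta_0. \tag{7}$$
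*Then Algorithm 1 fails.*

*Proof.* Let $\Omega=\{x\ne0:\vartheta\|x\|^{p-q}\le\theta_0\}$. Start $\|x_n\|^{-a}$ at any time $N$ and stop it when $x_n\notin\Omega$. Given the past at time $N$, this is a nonnegative supermartingale, and so it is almost surely bounded.

If $z\le2$, then $\Omega$ contains a punctured neighborhood of $0$. Convergence to $0$ would make one of these countably many processes unbounded.

If $z>2$, then $\Omega=\{\|x\|\ge\ell\}$ for some $\ell>0$. With positive probability, all the $U^i$, and hence $\bar U$, lie in any prescribed ball. Thus $\mathbb P(\|x_1\|\ge2\ell)>0$. From such a point, the maximal inequality bounds the probability of ever leaving $\Omega$ by $2^{-a}$. ∎

We recall that $\|\cdot\|^{-k}$ is superharmonic for $0<k\le d-2$. Hence $\mathbb E\|\mathbf e+Z\|^{-k}\le1$ for every isotropic random vector $Z$.

**Cases 1 and 2.** Let $D=\|\mathbf e+t\bar U\|^2$ and $D_0=1+t^2\mathbb E\|\bar U\|^2$. Then $\mathbb E(D-D_0)=2tm$, and
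$$\frac1D=\frac1{D_0}-\frac{D-D_0}{D_0^2}+\frac{(D-D_0)^2}{D_0^2D}.$$
For large $d$, Property 1(a) gives
$$\mathbb E\|\bar U\|^2\ge\frac d\mu-C\sqrt d,\qquad\|(D-D_0)^2\|_{L^2}\le C(t^2+t^4d)\le Ct^2D_0,\qquad\mathbb ED^{-2}\le K.$$
Write $m^-=\max(-m,0)$. By the Cauchy–Schwarz inequality, $\mathbb ED^{-1}\le(1+2tm^-+Ct^2)/D_0$. For $d\ge d_2$, with $d_2$ large enough, it follows that
$$\mathbb ED^{-1}\le1+\frac{2tm^--t^2d/(2\mu)}{D_0}. \tag{8}$$
Thus (7) holds with $a=2$ as soon as $m^-\le\eta sd/(4\mu)$ for all $s$ and all small $\theta$.

In case 1, Lemma 2 gives $m(s,0)\ge0$ after enlarging $d_2$, and Lemma 6 gives the required bound. In case 2, the same lemmas give $m^-\le Cs$ for small $\theta$, which suffices when $\eta\ge4\mu C/d$.

**The bound on the rate.** For small $\theta$, we have $m^-\le C/\sqrt d$ for all $s$. For $s\le\sqrt d$ this follows from Lemmas 2 and 6. For $s\ge\sqrt d$ it follows from $1+sm\ge0$, which is implied by (6).

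Maximizing the numerator in (8) over $t$ gives
$$\mathbb ED^{-1}\le1+2\mu(m^-)^2/d\le1+C/d^2.$$
Apply the stopping argument of Lemma 7 to $(1+C/d^2)^{-n}\|x_n\|^{-2}$. For $z\le2$, this sequence is almost surely bounded on the event $\{x_n\to0\}$, which proves the claim there. Off this event, $\limsup n^{-1}\log\|x_n\|\ge0$.

**Case 3.** Here $d$ is fixed, and constants may depend on it. Put
$$a=\frac1{2\mu},\qquad\Psi=\mathbb E\|\mathbf e+t\bar U\|^{-a},\qquad\Gamma=\mathbb E\|\bar U\|^2-(a+2)\mathbb E\bar U_1^2.$$
The second-order Taylor remainder of $\|\mathbf e+v\|^{-a}$ is at most $C\|v\|^3(1+\|\mathbf e+v\|^{-a})$ for all $v$. Since $2a\le d-2$, Property 1(a) and the Cauchy–Schwarz inequality give
$$\Psi\le1-at^2\Big(\frac mt+\frac\Gamma2\Big)+Ct^3,\qquad|\Gamma|\le C. \tag{9}$$

The density of $\bar U^\circ$ is bounded uniformly in $(s,\theta)$, so $\mathbb P(\|\bar U^\circ\|\ge c)\ge1/2$. Since $a+2<d$, Property 1(b) provides $S$ and $0<c_1\le1/(4\mu)$ such that $\Gamma\ge c_1$ for all $s\ge S$ and all $\theta$.

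We claim that if $\eta$ is small, and then $\theta$ is small, we have $m/t+\Gamma/2\ge c_1/4$ for all $s$. Since $m(s,0)\ge0$, Lemma 6 gives $m/t\ge-c_1/4$. This settles $s\ge S$. For $s\le S$ there are two cases.

- If $\mu<\lambda/2$, Lemmas 2 and 6 give $m\ge cs$. Then $m/t\ge c/\eta$, which suffices for small $\eta$.
- If $\mu=\lambda/2$, then $W\equiv1/2$ at $\theta=0$. By convexity, $\mathbb E\bar U_1^2\le2\mathbb E[U_1^2W(r)]$. The right side is continuous in $(s,\theta)\in[0,S]\times[0,1]$ and equals $1$ at $\theta=0$. By (6), as $\theta\to0$, uniformly in $s\le S$,
$$\mu\Gamma=(d-1)(1+sm)-(1+a)\mu\,\mathbb E\bar U_1^2\ \ge\ d-1-\mu-\tfrac12-o(1)\ \ge\ \tfrac14.$$
So $\Gamma\ge c_1$ here too.

The claim and (9) give $\Psi\le1$ for $t\le t_0$, where $t_0>0$ does not depend on $\eta$.

Finally, let $t\ge t_0$, so that $s\ge t_0/\eta$. Let $M(\ell)$ be the mean of $\|\cdot\|^{-a}$ on the sphere of center $\mathbf e$ and radius $\ell$. By strict superharmonicity, $M$ is nonincreasing and $M(\ell)<1$ for $\ell>0$. Write $\mathbf e+t\bar U=(1-\eta)\mathbf e+t(\bar U+\mathbf e/s)$. For $\eta\le\min(1/2,t_0)$, Property 1(b) gives
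$$\Psi\le(1-\eta)^{-a}\,\frac{1+M(ct_0)}2+\frac{C\eta}{t_0}.$$
This is less than $1$ for small $\eta$. Hence (7) holds, and Lemma 7 completes the proof. ∎

## 3 Consequences: when do resamplings help?

In large dimension, the sign of $\kappa$ decides whether Algorithm 1 can be tuned to converge almost surely. This sign is unchanged when $\zeta$ is multiplied by a positive constant. For $z\ne2$, resampling therefore affects the criterion only through the shape of the noise.

Suppose that $g>0$ everywhere, and let $\lambda\to\infty$ with $\mu/\lambda\to\nu\in(0,1)$. Then $\zeta_{\mu:\lambda-1}\to G^{-1}(\nu)$ in probability, so
$$\kappa\to\psi(G^{-1}(\nu)),\quad\text{which has the sign of }\ \nu-\mathbb P(\zeta<0). \tag{10}$$
For $z=2$, the selection ratio must thus exceed the probability that an averaged evaluation falls below the optimal value. The condition of [13] for the $(1+1)$-ES asks that this probability be zero.

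**Proposition 1 (critical number of resamplings).** *Let $z=2$ and $\xi=\varsigma\mathcal N_1$ with $\varsigma>0$. In terms of the standard Gaussian order statistics $N_{i:\lambda}$, put*
$$e_1=-\frac1\mu\sum_{i\le\mu}\mathbb EN_{i:\lambda}>0,\qquad e_2=\frac1\mu\sum_{i\le\mu}\mathbb EN_{i:\lambda}^2-1.$$
*If $\sqrt Y>\varsigma e_2/e_1$, the conclusion of Theorem 1 holds for all large $d$. If $\sqrt Y<\varsigma e_2/e_1$, Algorithm 1 fails for all large $d$ and all $\eta$.*

*Proof.* Let $\varphi$ be the standard Gaussian density and $Z=N_{\mu:\lambda-1}$. Since $\zeta=1+\varsigma\mathcal N_1/\sqrt Y$,
$$\kappa=(\sqrt Y/\varsigma)\,\mathbb E\varphi(Z)+\mathbb E[Z\varphi(Z)].$$
For an independent standard Gaussian $N$,
$$\mathbb E\varphi(Z)=-\mathbb E[N\mathbf 1_{N<Z}]=\tfrac\mu\lambda e_1,\qquad\mathbb E[Z\varphi(Z)]=-\mathbb E[(N^2-1)\mathbf 1_{N<Z}]=-\tfrac\mu\lambda e_2.$$
Apply Theorems 1 and 2. ∎

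For $(\mu,\lambda)=(1,3)$ we have $e_1=3/(2\sqrt\pi)$ and $e_2=\sqrt3/(2\pi)$. The critical number of resamplings is then $\varsigma^2/(3\pi)$.

**Proposition 2 (resampling can destroy convergence).** *Let $z<2$. Suppose that $\xi$ is centered, has finite variance and a positive density, and satisfies $\mathbb P(\xi<0)<1/2$. There are $\mu,\lambda,Y_0$ such that, for each $Y\ge Y_0$ and all large $d$:*

- *without resampling, the algorithm of Theorem 1 converges log-linearly almost surely;*
- *with $Y$ resamplings, $\mathbb P(x_n\to0)=0$ for every learning rate and every step-size rule.*

The negative of a centered Gumbel variable is an example of such a noise.

*Proof.* By (10), we can choose $\mu<\lambda/2$ such that $\kappa>0$ for $Y=1$. Let $g_Y$ and $G_Y$ be the density and distribution function of $\bar\xi$, scaled to unit variance. Let $\beta$ be the Beta$(\mu,\lambda-\mu)$ density. With $Y$ resamplings,
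$$\kappa=\int t\,g_Y(t)^2\,\beta(G_Y(t))\,dt.$$
For i.i.d. variables with finite variance and bounded density, the densities of the standardized sums converge uniformly to the Gaussian density [14, Ch. VII]. The region $|t|>L$ contributes at most $\sup\beta\cdot\sup g_Y/L$ to the integral. As $Y\to\infty$, $\kappa$ therefore tends to its Gaussian value, which is negative by Lemma 2. Apply Theorems 1 and 2. ∎

## 4 Conclusion

On the noisy sphere (1) in large dimension, the sign of $\kappa$ determines whether a $(\mu/\mu,\lambda)$-ES with a fixed number of resamplings can converge almost surely. For symmetric noise and $z\ne2$, the condition is $\mu>\lambda/2$. Under this condition, one evaluation per offspring gives log-linear convergence for every $z>0$ and every $d\ge2$. This includes $z<2$, where the signal-to-noise ratio tends to zero at the optimum.

**Further work.** For asymmetric noise, we have not settled small dimensions or the case $\kappa=0$. The tuning constants come partly from compactness arguments and are not explicit. Strategies without recombination, such as the one tested in [8], remain open. It would also be useful to adapt $\eta$ online, as in [15], together with $\mu$.
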